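# Taking turns: The best order in which to sample a closed-form D-optimal design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plug-in procedures such as PICS estimate the parameter of a non-linear model, substitute the estimate into a closed-form D-optimal design, and sample the support points in their optimal proportions. When the number $n$ of trials is known, however, the proportions only have to be right at the end. We ask in which order the points should be visited. We consider smooth, identifiable Gaussian regression models on an interval, with saturated and non-degenerate optimal designs. Over all sequential designs, the local minimax number of trials lost relative to the locally optimal design is $(\kappa^*+o(1))\log n$, and a reordered plug-in procedure attains it. The constant $\kappa^*$ is the value of a deterministic path problem, specified by a non-negative matrix computed from the closed form. Constant sampling proportions, rebalanced at the end, can approach $\kappa^*$ if and only if this matrix satisfies Kolmogorov's reversibility criterion, and $\kappa^*$ is then explicit. Otherwise all constant proportions are beaten by visiting the points in rotation, in geometrically growing runs. With $q$ moving support points, the largest possible gain over constant proportions is found exactly. It is a factor asymptotic to $q/e$.

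## 1. Introduction

A locally D-optimal design for a non-linear model depends on the parameter that it is meant to estimate. For many models this dependence is explicit. Consider the growth curve
$$g(\theta,x)=\alpha_1e^{-\alpha_2/x},\qquad 0<x_{\min}\le x\le x_{\max}. \tag{1}$$
Its optimal design divides the trials equally between $x_1=\alpha_2x_{\max}/(\alpha_2+x_{\max})$ and $x_2=x_{\max}$, provided $x_1>x_{\min}$ (Zhu et al., 2014).

The usual remedy for not knowing $\theta$ is to design sequentially. Chaudhuri and Mykland (1993) choose each trial by maximizing the estimated D-criterion. Ghosh, Khamaru and Dasgupta (2024) avoid this optimization with PICS, which draws the next trial from the closed-form design at the current estimate. Its balanced version visits each support point once per loop, as does the $p$-step-ahead algorithm of Freise et al. (2023). The theory of these procedures establishes consistency, asymptotic normality and convergence to the optimal design; see also Pronzato (2010), Freise et al. (2021) and Li and Zhao (2024). Such first-order results cannot rank procedures whose efficiencies all tend to one.

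A closed form has a further use. It attaches labels to the support points, and the labels keep their meaning as the estimate changes. The experimenter can therefore choose the *order* in which they are visited. In model (1), the point $x_2$ is known in advance and responses there help to locate $x_1$, so it is natural to run all trials at $x_2$ first. When several points depend on $\theta$, each helps to locate the others, and the best order is no longer evident.

In this paper we determine what the best order achieves, for Gaussian models with saturated optimal designs that satisfy the regularity conditions of Section 7.1. We compute the expected loss of a plug-in schedule up to a bounded error. We then prove that, in the local minimax sense, no sequential design improves on the best schedules at leading order. Finally, we characterize when constant proportions suffice. With three or more moving points, it can be strictly better to let the proportions oscillate periodically in the logarithm of time, and we find the sharp bound on this gain.

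The closest earlier work on higher-order efficiency that we know is of two kinds. Dette et al. (2013) expand the information matrix of two-stage designs. Lai and Robbins (1979) obtain the logarithmic cost of tracking a single unknown design level, where no question of order arises; logarithmic regret also appears in adaptive Neyman allocation (Neopane et al., 2024; Noarov et al., 2025). The idea that periodic operation can beat every steady state is familiar in control theory (Bittanti et al., 1973). Our proofs borrow the integration by parts behind the van Trees inequality (Gill and Levit, 1995), matrix balancing (Eaves et al., 1985), and a coupling from risk theory (Wang and Wang, 2011).

Section 2 introduces the notation and three examples. Section 3 describes plug-in designs with a general schedule. Section 4 constructs the proposed schedules and states the results. Section 5 returns to the examples, Section 6 concludes, and the Appendix contains the conditions and proofs.

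## 2. Background, notation and examples

We observe
$$Y_i=g(\theta,X_i)+\sigma\varepsilon_i,\qquad i=1,\dots,n,$$
where the $\varepsilon_i$ are independent $N(0,1)$, $\theta\in\Theta\subset\mathbb R^d$, and $X_i$ lies in a compact interval $\Omega$. A *sequential design* chooses $X_i$ from the earlier responses and an independent randomization. It may depend on $n$. With $f=\nabla_\theta g$, the information in one trial is $\mathbf I(\theta,x)=\sigma^{-2}f(\theta,x)f(\theta,x)^{\mathsf T}$.

We assume that the locally D-optimal design is *saturated*: it gives weight $1/d$ to each of $d$ points $x_1(\theta),\dots,x_d(\theta)$. Its information matrix is $\mathbf I^*(\theta)$. The first $q\ge1$ points lie in the interior of $\Omega$ and are called *free*. The others, typically endpoints, do not depend on $\theta$ and are called *pinned*.

**Definition 1.** The *deficiency* of the design points $X_1,\dots,X_n$ is
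$$D_n=n-\left\{\frac{\det\sum_{i=1}^n\mathbf I(\theta,X_i)}{\det\mathbf I^*(\theta)}\right\}^{1/d}.$$

Thus the D-efficiency is $1-D_n/n$. In the spirit of Hodges and Lehmann (1970), $D_n$ counts the trials that could have been saved had $\theta$ been known.

Let $e_1,\dots,e_d$ be the basis dual to $f(\theta,x_1(\theta)),\dots,f(\theta,x_d(\theta))$, and put
$$\ell_k(x)=e_k^{\mathsf T}f(\theta,x),\qquad \rho(\theta,x)=1-\sum_{k=1}^d\ell_k(x)^2 .$$
Then $\ell_k(x_j)=\mathbf 1\{j=k\}$. By the equivalence theorem of Kiefer and Wolfowitz (1960), D-optimality is equivalent to $\rho\ge0$. Writing $A=\sum_i\ell(X_i)\ell(X_i)^{\mathsf T}$ and $R_n=\sum_i\rho(\theta,X_i)$, we have
$$D_n=n-d(\det A)^{1/d}=R_n+\{\operatorname{tr}A-d(\det A)^{1/d}\}\ \ge\ R_n. \tag{2}$$

For $j\le q$ and $k\le d$, define
$$h_j=\tfrac12\,\partial_x^2\rho(\theta,x_j(\theta)),\qquad a_{jk}=e_k^{\mathsf T}\nabla x_j(\theta),\qquad c_{jk}=\sigma^2h_ja_{jk}^2 .$$
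Here $h_j$ measures the cost of missing point $j$, and $a_{jk}$ measures how point $j$ moves when the mean response at point $k$ changes. After $N_k$ trials at each point $k$, a trial aimed at point $j$ should therefore cost about $\sum_kc_{jk}/N_k$. We write $C=C(\theta)=(c_{jk})_{j,k\le q}$ for the block indexed by the free points.

**Example 1 (Exponential growth).** Model (1) has $d=2$ and $q=1$.

**Example 2 (Two-site binding).** Let
$$g(\theta,x)=\frac{\alpha_1\lambda_1}{x+\lambda_1}+\frac{\alpha_2\lambda_2}{x+\lambda_2},\qquad 0\le x\le x_{\max},$$
where $\alpha_1,\alpha_2>0$ and $0<\lambda_1<\lambda_2$. Put $\lambda=\sqrt{\lambda_2/\lambda_1}$ and $S=\lambda+1/\lambda$, and define $r>1$ by
$$r+1/r=t:=\tfrac12\big(S+1+\sqrt{S^2+6S+33}\big).$$
For large $x_{\max}$, the optimal design has free points $x_j=\sqrt{\lambda_1\lambda_2}\,r^{j-2}$, $j=1,2,3$, and the pinned point $x_4=0$. Such rational models are treated by Melas (2006); we verify the formula in Section 7.5.

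**Example 3 (A ring of peaks).** Let $\phi$ be smooth and supported in $[-1,1]$, with $\phi(u)=\sqrt{1-u^2}$ near $0$ and $0\le\phi(u)<1$ for $u\ne0$. For $d\ge2$ and known $\beta_j\neq0$, let
$$g(\theta,x)=\sum_{j=1}^d\theta_j\,\phi(x-3j-\beta_j\theta_{j+1}),\qquad 0\le x\le 3d+3,$$
where $\theta_{d+1}=\theta_1$. The position of each peak is determined by the height of the next.

## 3. The plug-in approach with a general schedule

A *schedule* divides the $n$ trials into loops $b=1,\dots,T$. It prescribes the number $N_k(b)$ of trials with label $k$ in the first $b$ loops, with $N_k(0)=0$.

> **The plug-in algorithm**
>
> 1. Choose any starting value $\hat\theta_0\in\Theta$.
> 2. For $b=1,\dots,T$:
>
>    (a) for each $k$, run $N_k(b)-N_k(b-1)$ trials at $x_k(\hat\theta_{b-1})$;
>
>    (b) compute the maximum likelihood estimate $\hat\theta_b\in\Theta$ from all responses so far.

The first loop serves as the static stage. Balanced PICS is the schedule $N_k(b)=b$. Here and below, the trials left over when $n$ is divided by $d$ are added to the last loop.

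A schedule is *$B$-regular* if

- each free label occurs between $1$ and $B$ times in each loop;
- $N_k(b)\ge b$ for each pinned label;
- $|N_k(T)-n/d|\le B$ for every label.

A regular schedule may be far from balanced before the end of the experiment.

## 4. The ordered PICS design: algorithm and theoretical guarantees

The cost $\sum c_{jk}\,dN_j/N_k$ is unchanged when all counts are multiplied by the same number. This suggests repeating one pattern on growing scales.

**Definition 2.** A *turn* $\Gamma$ is a polygonal path in $(0,\infty)^q$, with non-decreasing coordinates, from a point $w$ to $e^Lw$ for some $L>0$. It is *strict* if all coordinates are strictly increasing. Its *rate* and the *optimal rate* are
$$\kappa(\Gamma)=\frac1L\sum_{j,k\le q}c_{jk}\int_\Gamma\frac{dN_j}{N_k},\qquad \kappa^*=\inf_\Gamma\kappa(\Gamma).$$

Mixing a turn with a small multiple of the segment between its endpoints makes it strict and changes its rate arbitrarily little. So the infimum may be taken over strict turns.

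Two kinds of turn are of special interest. A straight segment represents *constant proportions*. The best rate obtainable in this way is
$$\kappa^{\rm con}=\inf_{w>0}\sum_{j,k\le q}c_{jk}\frac{w_j}{w_k}.$$
A *rotation* multiplies the coordinates by $e^L$ one at a time, in some order $\prec$. Its rate is
$$\sum_jc_{jj}+\frac{e^L-1}{L}\sum_{j\prec k}c_{jk}\frac{w_j}{w_k}+\frac{1-e^{-L}}{L}\sum_{j\succ k}c_{jk}\frac{w_j}{w_k}. \tag{3}$$

For large $n$, a strict turn gives a schedule as follows. Rescale $\Gamma$ so that $\min_jw_j=2$, put $n'=\lfloor n/d\rfloor$, and let $b_0$ be a warm-up length. Unless stated otherwise, $b_0=1$.

> **The ordered PICS schedule that follows $\Gamma$**
>
> 1. Run $n'$ trials at each pinned point in the first loop.
> 2. Form a path that goes straight from $\mathbf 1=(1,\dots,1)$ to $b_0\mathbf 1$, and then straight to $b_0w$.
> 3. Continue along $b_0\Gamma,\ b_0e^L\Gamma,\ b_0e^{2L}\Gamma,\dots$, using each copy whose endpoint has all coordinates at most $n'/2$. Finish with a straight segment to $n'\mathbf 1$.
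> 4. Parametrize the path by $b\in[1,T]$, with $T$ an integer, so that it equals $b\mathbf 1$ for $b\le b_0$ and its slowest coordinate has speed between $1$ and $2$. Round down to obtain the free counts $N_j(b)$.

This schedule is $B$-regular for a $B$ that depends only on $\Gamma$ and $d$.

### 4.1 Theoretical guarantees

Our first result converts a schedule into a deficiency.

**Theorem 1 (Deficiency of a schedule).** *Assume (A.1)–(A.4) and fix $B$. Uniformly over $B$-regular schedules and over $\theta$ in compact subsets of the interior of $\Theta$,*
$$\mathbb E_\theta D_n=\sum_{b=1}^{T-1}\sum_{j\le q}\sum_{k\le d}c_{jk}\frac{N_j(b+1)-N_j(b)}{N_k(b)}+O(1),\qquad \operatorname{Var}_\theta D_n=O(\log n). \tag{4}$$
*In particular, balanced PICS has $\mathbb E_\theta D_n=\kappa^{\rm bal}\log n+O(1)$, where $\kappa^{\rm bal}=\sum_{j\le q}\sum_{k\le d}c_{jk}$. The schedule that follows a strict turn $\Gamma$ has $\mathbb E_\theta D_n=\kappa(\Gamma)\log n+O(1)$.*

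The proof is in Section 7.2. The next theorem, proved in Section 7.3, shows that reordering achieves all that can be achieved at this order.

**Theorem 2 (The optimal constant).** *Assume (A.1)–(A.4).*

*(i) For every interior point $\theta_0$ of $\Theta$ and every neighbourhood $V\subset\Theta$ of $\theta_0$,*
$$\liminf_{n\to\infty}\ \inf\ \sup_{\theta\in V}\frac{\mathbb E_\theta D_n}{\log n}\ge\kappa^*(\theta_0),$$
*where the infimum is over all sequential designs of size $n$.*

*(ii) There are ordered PICS designs, which select their turn from the data and require neither $\theta$ nor $\sigma$, such that $\mathbb E_\theta D_n/\log n\to\kappa^*(\theta)$ uniformly on compact subsets of the interior of $\Theta$.*

It remains to understand $\kappa^*$. Call $C$ *reversible* if
$$c_{j_1j_2}c_{j_2j_3}\cdots c_{j_lj_1}=c_{j_2j_1}c_{j_3j_2}\cdots c_{j_1j_l}$$
for every sequence of distinct labels $j_1,\dots,j_l\le q$. This is Kolmogorov's criterion from the theory of Markov chains (Kelly, 1979). Define also
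$$\chi_q=\inf_{s>0}\frac{e^s-e^{-(q-1)s}}{s}.$$
Then $\chi_1=1$, $\chi_2=2$, $\chi_3\approx2.524$, $\chi_4\approx2.658$, and $\chi_q\to e$.

**Theorem 3 (Constant proportions or rotation).** *Let $C$ be any non-negative $q\times q$ matrix.*

*(i) If $C$ is reversible, then*
$$\kappa^*=\kappa^{\rm con}=\sum_{j,k\le q}\sqrt{c_{jk}c_{kj}}.$$

*(ii) If $C$ is not reversible, then some rotation has rate strictly below $\kappa^{\rm con}$.*

*(iii) In all cases $\kappa^*\ge(\chi_q/q)\,\kappa^{\rm con}$. Equality holds when the positive entries of $C$ form a single directed cycle through all $q$ labels. In that case, for $q\ge3$, a rotation attains $\kappa^*$.*

**Corollary 1.** *Balanced PICS has the optimal constant, $\kappa^{\rm bal}=\kappa^*$, if and only if $C$ is symmetric and $c_{jk}=0$ for all $j\le q<k$.*

Both are proved in Section 7.4.

**Remark 1.** Theorem 2(i) covers randomized PICS, the Chaudhuri–Mykland procedure, and designs that explore away from the optimal support. The difficulty is that the counts may be random and of very different orders of magnitude. We therefore bound the posterior loss along each sample path, in coordinates chosen from the data.

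**Remark 2.** Reversibility is automatic when $q\le2$. It also holds when the optimal design depends on $\theta$ through one smooth scalar function, since $C$ then has rank at most one. If $C$ is reversible with positive entries, the best proportions satisfy $w_j/w_k=\sqrt{c_{kj}/c_{jk}}$.

**Remark 3.** A large $c_{jk}$ asks that point $k$ be sampled ahead of point $j$. Constant proportions cannot meet such requests all the way around a cycle. A rotation can, because each point is sampled just after the point that informs it has moved ahead.

## 5. The examples revisited

### 5.1 Example 1: Exponential growth

Let $\Theta\subset(0,\infty)^2$ be compact and convex with non-empty interior, and suppose $x_1(\theta)>x_{\min}$ on $\Theta$. In the coordinate $u=\alpha_2(1/x-1/x_{\max})$, the support points are $1$ and $0$, and
$$\ell_1=ue^{1-u},\qquad \ell_2=(1-u)e^{-u}.$$
The function $e^{2u}\rho$ is an exponential minus a quadratic, so it has at most three zeros counted with multiplicity. They are $0,1,1$, which gives (A.3). The other conditions are immediate.

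The $c_{jk}$ do not depend on the coordinate used on $\Omega$. With $\mu=g(\theta,x_{\max})$, the coordinate $u$ gives $h_1=1-e^{-2}$, $a_{11}=e/\mu$ and $a_{12}=-1/\mu$. Hence
$$\kappa^{\rm bal}=(e^2-e^{-2})\,\sigma^2/\mu^2,\qquad \kappa^*=(e^2-1)\,\sigma^2/\mu^2 .$$
The constant of balanced PICS exceeds the optimum by the factor $1+e^{-2}$. Running the trials at $x_{\max}$ first is optimal at leading order. Both constants are small when the noise is low: at the parameter values simulated by Ghosh et al. (2024), they are below $0.002$.

### 5.2 Example 2: Two-site binding

**Proposition 1.** *In Example 2, let $\Theta$ be a compact convex set of admissible parameters with non-empty interior, and let $x_{\max}>\max_\Theta x_3(\theta)$. Then (A.1)–(A.4) hold, and $C(\theta)$ is reversible if and only if $\alpha_1=\alpha_2$.*

Thus constant proportions are suboptimal at almost every parameter of a standard model. We do not claim that the gain from rotation is large in this model.

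### 5.3 Example 3: A ring of peaks

Put $x_j(\theta)=3j+\beta_j\theta_{j+1}$. For small $\theta$, the vectors $f(\theta,x_j(\theta))$ form the standard basis. On the $j$th peak,
$$\rho=1-\phi(u)^2-\beta_j^2\theta_j^2\phi'(u)^2,\qquad u=x-x_j(\theta),$$
and $\rho=1$ off the peaks. Since $\phi'^2$ is bounded by a multiple of $1-\phi^2$, conditions (A.1)–(A.3) hold on a small cube around $0$, with $q=d$. Condition (A.4) holds because the Jacobian is uniformly close to the identity.

At $\theta=0$, the only positive entries of $C$ are $c_{j,j+1}=\sigma^2\beta_j^2$. If $\bar c$ is their geometric mean, then
$$\kappa^{\rm bal}=\sigma^2\sum_j\beta_j^2,\qquad \kappa^{\rm con}=d\,\bar c,\qquad \kappa^*=\chi_d\,\bar c<e\,\bar c .$$
So the bound in Theorem 3(iii) is attained by a regression model. Moreover, $\kappa^{\rm bal}/\kappa^*$ can be arbitrarily large for each fixed $d\ge2$.

## 6. Concluding remarks and discussion

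Under our conditions, plugging the maximum likelihood estimate into a closed form is enough to attain the optimal logarithmic deficiency, provided the support points are visited in a suitable order. The reordered design is unbalanced until its final stage, so $n$ must be known in advance.

For irreversible matrices other than single cycles, we give a variational formula and bounds for $\kappa^*$, but no closed form. Our results concern the information determinant at the true parameter, rather than the mean squared error of an estimator. Binary responses, non-saturated designs and the change-point models considered by Ghosh et al. (2024) lie outside our conditions.

## 7. Appendix

### 7.1 Regularity conditions

**(A.1)** $\Theta$ is compact and convex with non-empty interior, and $g$ is infinitely differentiable near $\Theta\times\Omega$.

**(A.2)** For each $\theta\in\Theta$, the uniform design on $x_1(\theta),\dots,x_d(\theta)$ is locally D-optimal. The $x_k$ are infinitely differentiable near $\Theta$. The first $q$ take values in the interior of $\Omega$, and the others are constant.

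**(A.3)** (Non-degeneracy.) For some $c_0>0$, we have $\rho(\theta,x)\ge c_0\min_k\{x-x_k(\theta)\}^2$ on $\Theta\times\Omega$.

**(A.4)** (Identifiability.) For each $\theta'\in\Theta$, the map $\theta\mapsto\big(g(\theta,x_k(\theta'))\big)_{k\le d}$ is one-to-one on $\Theta$ and has a non-singular Jacobian everywhere on $\Theta$.

Below, $K$ denotes a positive constant that may change from line to line. Dividing $g$ and the responses by $\sigma$ changes neither $D_n$ nor the $c_{jk}$, so we take $\sigma=1$.

Condition (A.4) gives, for all $\vartheta,\theta,\theta'\in\Theta$,
$$\sum_k\{g(\vartheta,x_k(\theta'))-g(\theta,x_k(\theta'))\}^2\ge|\vartheta-\theta|^2/K. \tag{5}$$
Otherwise a convergent sequence of counterexamples would contradict injectivity, if the limits of $\vartheta$ and $\theta$ differ, or non-singularity, if they agree.

We also note that $\kappa^*$ is continuous on non-negative matrices. It is upper semicontinuous as an infimum of linear functions. It is lower semicontinuous because it is monotone and homogeneous, and $C'\to C$ implies that eventually $C'\ge(1-\eta)C$ entrywise, for each $\eta>0$.

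### 7.2 Proof of Theorem 1

Write $Z=O_*(a)$ if $\|Z\|_p\le K_pa$ for every finite $p$, with the uniformity stated in the theorem.

Suppose $\psi_i$ are predictable random $C^1$ functions on $\Theta$ with $|\psi_i|+|\nabla\psi_i|\le t_i$. For $p>\max(d,2)$,
$$\Big\|\sup_{\vartheta\in\Theta}\Big|\sum_i\varepsilon_i\psi_i(\vartheta)\Big|\Big\|_p\le K_p\Big(\sum_i\|t_i\|_p^2\Big)^{1/2}. \tag{6}$$
Indeed, Sobolev's inequality bounds the supremum by a multiple of the $W^{1,p}(\Theta)$ norm. Fubini's theorem, followed by Burkholder's and Minkowski's inequalities at each $\vartheta$, gives (6).

Fix a loop $b$. In Steps 1 and 2, sums over $i$ cover the first $b$ loops. Let $J_i$ be the label of trial $i$, and let $\bar\varepsilon_k=\bar\varepsilon_k(b)$ be the average of the $N_k=N_k(b)$ errors with label $k$. Put $z_k=x_k(\theta)$ and
$$\Delta=\hat\theta_b-\theta,\qquad \delta_i=g(\hat\theta_b,X_i)-g(\theta,X_i),\qquad u_k=g(\hat\theta_b,z_k)-g(\theta,z_k).$$

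*Step 1: rate of convergence.* Every loop contains every free label, and every pinned point has been used at least $b$ times. Hence (5) gives $\sum_i\delta_i^2\ge b|\Delta|^2/K$.

The least squares property gives $\sum_i\delta_i^2\le2\sum_i\varepsilon_i\delta_i$. A pinned label contributes $2N_k\bar\varepsilon_ku_k\le\frac12N_ku_k^2+2N_k\bar\varepsilon_k^2$ to the right side. Therefore
$$\frac{b|\Delta|^2}{K}\le|\Delta|\sup_\vartheta\Big|\sum_{i:J_i\le q}\varepsilon_if(\vartheta,X_i)\Big|+\sum_{k>q}N_k\bar\varepsilon_k^2 .$$
The supremum is $O_*(b^{1/2})$ by (6), and the last sum is $O_*(1)$. Thus $\Delta=O_*(b^{-1/2})$.

Let $s_i=|X_i-z_{J_i}|$. It vanishes for pinned trials and is $O_*(b'^{-1/2})$ for free trials in loop $b'$. Consequently
$$\sum_is_i=O_*(b^{1/2}),\qquad \sum_i\|s_i\|_p^2\le K_p\log(b+1). \tag{7}$$

*Step 2: expansion of the estimate.* Define $\psi_{ki}$ by writing the $k$th coordinate of
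$$[f(\vartheta,z_1),\dots,f(\vartheta,z_d)]^{-1}f(\vartheta,X_i)$$
as $\mathbf 1\{J_i=k\}+\psi_{ki}(\vartheta)$. If $X_i=z_{J_i}$, then $\psi_{ki}$ vanishes identically in $\vartheta$. Hence $|\psi_{ki}|+|\nabla\psi_{ki}|\le Ks_i$. Also $|\delta_i|\le K|\Delta|$ and $|\delta_i-u_{J_i}|\le K|\Delta|s_i$.

When $\hat\theta_b$ is interior, the score equation $\sum_i(\varepsilon_i-\delta_i)f(\hat\theta_b,X_i)=0$ therefore gives
$$N_k|u_k-\bar\varepsilon_k|\le\sup_\vartheta\Big|\sum_i\varepsilon_i\psi_{ki}(\vartheta)\Big|+K|\Delta|\sum_is_i .$$
By (6) and (7), the right side is $O_*(\sqrt{\log(b+1)})$. By Step 1, the probability that $\hat\theta_b$ is not interior decays faster than any power of $b$. Since $N_k\ge b$, it follows that $u_k=\bar\varepsilon_k+O_*(b^{-3/4})$.

Taylor's theorem gives $\Delta=\sum_ku_ke_k+O(|\Delta|^2)$. With $\zeta_j(b)=\sum_{k\le d}a_{jk}\bar\varepsilon_k(b)$, we obtain, for $j\le q$,
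$$x_j(\hat\theta_b)-z_j=\zeta_j(b)+O_*(b^{-3/4}),\qquad \rho(\theta,x_j(\hat\theta_b))=h_j\zeta_j(b)^2+O_*(b^{-5/4}).$$

*Step 3: summation.* The remainders are summable and pinned trials have $\rho=0$, so
$$R_n=\sum_{b=1}^{T-1}\sum_{j\le q}\{N_j(b+1)-N_j(b)\}\,h_j\zeta_j(b)^2+O_*(1). \tag{8}$$

The final balance of the schedule and (7) give $A=(n/d)I+H$ with $\|H\|=O_*(n^{1/2})$. Moreover,
$$0\le\operatorname{tr}A-d(\det A)^{1/d}\le K\|H\|^2/n .$$
For $\|H\|\le n/(2d)$ this is Taylor's theorem, and otherwise it follows from $\operatorname{tr}A\le n$. By (2), $D_n=R_n+O_*(1)$.

The labels are deterministic, so the $\zeta_j(b)$ are jointly Gaussian and centred. They satisfy
$$\mathbb E\zeta_j(b)^2=\sum_k\frac{a_{jk}^2}{N_k(b)},\qquad|\operatorname{Cov}(\zeta_j(b),\zeta_{j'}(b'))|\le \frac K{\max(b,b')}.$$
Taking expectations in (8) gives the first part of (4). The sum in (8) has variance at most $K\sum_{b,b'\le T}\max(b,b')^{-2}=O(\log n)$, which gives the second.

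For balanced PICS, the sum in (4) is $\kappa^{\rm bal}\sum_{b<T}1/b+O(1)$. For the schedule that follows $\Gamma$, the terms with $k>q$ total $O(1)$. The remaining terms equal the integral of $\sum c_{jk}\,dN_j/N_k$ along the path, up to $O(1)$: changing the denominators costs $O(\sum b^{-2})$, and summation by parts handles the rounding of the numerators.

Each copy of $\Gamma$ contributes $L\kappa(\Gamma)$ to this integral, and there are $L^{-1}\log(n/b_0)+O(1)$ copies. The warm-up contributes $O(\log b_0)$ and the two connecting segments contribute $O(1)$. Thus, for $b_0=o(n)$,
$$\mathbb E_\theta D_n=\kappa(\Gamma)\log n+O(1+\log b_0). \tag{9}$$
This completes the proof. ∎

### 7.3 Proof of Theorem 2

**Proof of (i).** Fix $\eta\in(0,1/3)$. In this proof $a_{jk}$, $h_j$, $c_{jk}$ and $\kappa^*$ are evaluated at $\theta_0$. Constants do not depend on $n$ or on the design.

Choose small disjoint closed intervals $\Omega_k$, each a neighbourhood of $x_k(\theta_0)$ in $\Omega$. Then choose a sufficiently small closed ball $V_0\subset V$, with centre $\theta_0$ and radius $r$. By the inverse function theorem, continuity and (A.3), we can arrange the following for all $\theta\in V_0$ and $z\in\prod_k\Omega_k$.

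(a) The map $\theta\mapsto\mu=(g(\theta,z_k))_{k\le d}$ is a diffeomorphism near $V_0$. The derivatives of its inverse $\theta_z(\mu)$, of any fixed order, are bounded uniformly in $z$.

(b) For $j,k\le q$, we have $a_{jk}\,\partial x_j(\theta_z(\mu))/\partial\mu_k\ge(1-\eta)a_{jk}^2$.

(c) We have $\rho(\theta,x)\ge\{x-x_k(\theta)\}^2/K$ on each $\Omega_k$, and $\rho(\theta,x)\ge1/K$ outside their union. For $j\le q$, we have $\rho(\theta,x)\ge(1-\eta)h_j\{x-x_j(\theta)\}^2$ on $\Omega_j$.

Give $\theta$ the prior density $\pi$ proportional to $(1-|\theta-\theta_0|^2/r^2)_+^4$, and let $\mathbb E$ include integration over $\theta$. It suffices to bound $\mathbb ED_n$ from below, and we may assume $\mathbb ED_n\le(\kappa^*+1)\log n$.

Let $\mathcal F_i$ be generated by the randomization and $Y_1,\dots,Y_i$. Let $N_k(i)$ count the points among $X_1,\dots,X_i$ that lie in $\Omega_k$. Let $z_k(i)$ be their average, or $x_k(\theta_0)$ if there are none. Define
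$$Q_i=\#\Big\{l\le i:X_l\notin\bigcup_k\Omega_k\Big\}+\sum_k\ \sum_{l\le i:\,X_l\in\Omega_k}\{X_l-z_k(i)\}^2 .$$
This quantity is $\mathcal F_i$-measurable. An average minimizes the sum of squared deviations, so (c) and (2) give $Q_i\le KR_n\le KD_n$.

*Step 1: control of the noise.* For $y$ in a grid of $\Omega$ with mesh at most $1/n$ and $O(n)$ points, put
$$M_{iky}=\sum_{l\le i:\,X_l\in\Omega_k}(X_l-y)\varepsilon_l,\qquad S_{iky}=\sum_{l\le i:\,X_l\in\Omega_k}(X_l-y)^2 .$$
Each variable $\exp(\pm M_{iky}-S_{iky}/2)$ has mean one. Let $Z'$ be the logarithm of their sum over $0\le i\le n$, all $k$ and $y$, and both signs. Then $Z'\ge0$, and Jensen's inequality gives $\mathbb EZ'\le K\log n$. Set
$$Z=Z'+\max_{l\le n}|\varepsilon_l|+(1-|\theta-\theta_0|^2/r^2)^{-2}.$$
Then $Z\ge1$ and $\mathbb EZ\le K\log n$. At the grid point $y$ nearest to $z_k(i)$, we have $S_{iky}\le Q_i+1$ and $|M_{iky}|\le Z'+S_{iky}/2$. Hence
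$$\Big|\sum_{l\le i:\,X_l\in\Omega_k}\{X_l-z_k(i)\}\varepsilon_l\Big|\le K(1+Q_i)Z. \tag{10}$$

*Step 2: curvature of the posterior.* Condition on $\mathcal F_i$ and use the coordinates $\mu$ from (a), with $z=z(i)$. Let $\pi_z$ and $p$ be the prior and posterior densities in these coordinates. Both are $C^2$ with compact support. Put $G(\mu,x)=g(\theta_z(\mu),x)$.

For an $\mathcal F_i$-measurable vector $v$, let $\partial_v$ denote differentiation in $\mu$ along $v$. At the true parameter,
$$-\partial_v^2\log p=-\partial_v^2\log\pi_z+\sum_{l\le i}\{\partial_vG(\mu,X_l)\}^2-\sum_{l\le i}\varepsilon_l\,\partial_v^2G(\mu,X_l).$$
The first term is at most $K|v|^2Z$.

Since $G(\mu,z_k)=\mu_k$, we have $\partial_vG(\mu,z_k)=v_k$ and $\partial_v^2G(\mu,z_k)=0$. For trials in $\Omega_k$, expand both $(\partial_vG)^2$ and $\partial_v^2G$ in $x$ about $z_k$. The linear terms of the first sum cancel, because $z_k$ is the average. Those of the second sum are controlled by (10). The quadratic remainders and the trials outside $\bigcup_k\Omega_k$ contribute at most $K|v|^2Q_iZ$. Therefore
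$$-\partial_v^2\log p\le\sum_kN_k(i)v_k^2+K|v|^2(1+Q_i)Z .$$
Write $\mathbb E_i=\mathbb E(\cdot\mid\mathcal F_i)$. Since $\int\partial_v^2p=0$,
$$\mathbb E_i(\partial_v\log p)^2=-\mathbb E_i\partial_v^2\log p\le\sum_kN_k(i)v_k^2+K|v|^2(1+Q_i)\,\mathbb E_iZ. \tag{11}$$

*Step 3: the cost of one trial.* Let
$$\mathcal G=\Big\{D_n\le\log^2n,\ \max_{i\le n}\mathbb E_iZ\le\log^2n\Big\},\qquad m=\log^5n .$$
Markov's and Doob's inequalities give $\mathbb P(\mathcal G)\ge1-K/\log n$. On $\mathcal G$, for large $n$, the right side of (11) is at most $\sum_k\{N_k(i)+m\}v_k^2$. We do not condition on $\mathcal G$; we only evaluate the $\mathcal F_i$-measurable bound (11) on that event.

Suppose $X_{i+1}\in\Omega_j$ with $j\le q$, and put $\omega(\mu)=x_j(\theta_z(\mu))-X_{i+1}$. Expanding $\mathbb E_i(\omega+\partial_v\log p)^2\ge0$ and integrating by parts gives
$$\mathbb E_i\omega^2\ge2\,\mathbb E_i\partial_v\omega-\mathbb E_i(\partial_v\log p)^2 .$$
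Take $v_k=a_{jk}/\{N_k(i)+m\}$ for $k\le q$, and $v_k=0$ otherwise. By (b), (c) and (11), on $\mathcal G$,
$$\mathbb E_i\,\rho(\theta,X_{i+1})\ge(1-3\eta)\sum_{k\le q}\frac{c_{jk}}{N_k(i)+m}. \tag{12}$$

*Step 4: the counts trace a turn.* By (c), $\ell_k^2\le K\rho$ outside $\Omega_k$, so $A_{kk}\le N_k(n)+KR_n$. Hadamard's inequality and (2) give
$$\{(n-D_n)/d\}^d=\det A\le n^{d-1}\{N_k(n)+KD_n\}.$$
Hence $N_k(n)\ge n/K$ on $\mathcal G$, for every $k$ and all large $n$.

Join the points $(N_k(i)+m)_{k\le q}$, $i=0,\dots,n$, by segments, and add a final segment to $(n+m)\mathbf 1$. This is a turn from $m\mathbf 1$ to $(n+m)\mathbf 1$. The integral of $\sum c_{jk}\,dN_j/N_k$ along it is therefore at least $\kappa^*\log(n/m)$. On $\mathcal G$, the final segment contributes at most $K$. Every other segment contributes at most the corresponding sum in (12), since the denominators do not decrease.

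All the conditional losses are non-negative, so
$$\mathbb ED_n\ge\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{i<n}\mathbb E_i\,\rho(\theta,X_{i+1})\Big]\ge(1-3\eta)\,\mathbb P(\mathcal G)\{\kappa^*\log(n/m)-K\}.$$
Divide by $\log n$, let $n\to\infty$, and then let $\eta\to0$.

**Proof of (ii).** Write $\kappa_\theta(\Gamma)$ for the rate computed from $C(\theta)$, and fix $\eta>0$. By continuity and compactness, there are finitely many strict turns $\Gamma_s$ such that $\min_s\kappa_\theta(\Gamma_s)\le\kappa^*(\theta)+\eta$ throughout $\Theta$.

Take $b_0=\lceil\log n\rceil$. The schedules that follow these turns agree in their first $b_0$ loops. Run those loops, choose $\hat s$ to minimize $\kappa_{\hat\theta_{b_0}}(\Gamma_s)$, and continue with schedule $\hat s$. The choice does not involve $\sigma$, since $\sigma^2$ multiplies all rates equally.

Run all the schedules on the same errors, and call their deficiencies $D_n^{(s)}$. The selected design has $D_n=D_n^{(\hat s)}$. By (9) and the variance bound in (4),
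$$\mathbb E_\theta\Big|\frac{D_n}{\log n}-\kappa_\theta(\Gamma_{\hat s})\Big|\le\sum_s\mathbb E_\theta\Big|\frac{D_n^{(s)}}{\log n}-\kappa_\theta(\Gamma_s)\Big|\to0 .$$
Since $\hat\theta_{b_0}-\theta=O_*(b_0^{-1/2})$, we also have $\mathbb E_\theta\kappa_\theta(\Gamma_{\hat s})\to\min_s\kappa_\theta(\Gamma_s)$. Both limits are uniform on compact subsets of the interior. A diagonal argument, with $\eta\to0$ and compact sets exhausting the interior, completes the proof. ∎

### 7.4 Proof of Theorem 3 and Corollary 1

We use the following theorem of Wang and Wang (2011). *If a distribution on $[a,b]$ has a non-decreasing density and mean at most $b-(b-a)/l$, then there are $l$ random variables, each with this distribution, whose sum is almost surely constant.* The measure $\nu$ below is modelled on their extremal coupling.

**Lemma 1.** *For every strict turn and all distinct labels $j_1,\dots,j_l$, with $j_{l+1}=j_1$,*
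$$\frac1L\sum_{i=1}^l\int_\Gamma\frac{dN_{j_i}}{N_{j_{i+1}}}\ge\chi_l .$$

*Proof.* For $l=1$ both sides equal one, so let $l\ge2$. Extend the turn to a path $N(t)$, $t\in\mathbb R$, with $N(t+1)=e^LN(t)$. Let $\tau_j(a)$ be the time at which $N_j=e^a$, so that $\tau_j(a+L)=\tau_j(a)+1$. Define
$$y_{jk}(\delta)=\frac1L\int_0^L\mathbf 1\{\tau_j(a)\le\tau_k(a-\delta)\}\,da .$$
The integrand has period $L$ in $a$. It equals one exactly when $e^\delta\le e^a/N_k(\tau_j(a))$. By Fubini's theorem,
$$\int_{\mathbb R}y_{jk}(\delta)e^\delta\,d\delta=\frac1L\int_0^L\frac{e^a\,da}{N_k(\tau_j(a))}=\frac1L\int_\Gamma\frac{dN_j}{N_k}. \tag{13}$$

Suppose $\delta_1+\dots+\delta_l=0$. Put $a_1=a$ and $a_{i+1}=a_i-\delta_i$, so that $a_{l+1}=a_1$. The times $\tau_{j_i}(a_i)$ cannot decrease strictly all the way around the cycle. Averaging over $a$ gives
$$\sum_{i=1}^l y_{j_ij_{i+1}}(\delta_i)\ge1. \tag{14}$$
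It now suffices to construct a measure $\nu$ of mass $\chi_l$ on the hyperplane $\sum_i\delta_i=0$, with every marginal at most $e^\delta d\delta$. Integrating (14) against $\nu$ and using (13) then proves the lemma.

For $l=2$, put density $e^{-|\delta|}$ on the pairs $(\delta,-\delta)$.

For $l\ge3$, let $\varphi(s)=e^s-e^{-(l-1)s}$. The ratio $\varphi(s)/s$ tends to $l$ at zero, tends to infinity at infinity, and is below $e<l$ at $s=1$. It therefore has a minimizer $s>0$, where
$$\varphi'(s)=\varphi(s)/s=\chi_l,\qquad\varphi''(s)\ge0 .$$

The probability density $e^\delta/\varphi(s)$ on $[a,b]=[-(l-1)s,\,s]$ has mean $\{s\varphi'(s)-\varphi(s)\}/\varphi(s)=0$. This equals $b-(b-a)/l$. The theorem of Wang and Wang gives a measure $\nu_0$ of mass $\varphi(s)$ on the hyperplane, with all marginals equal to $e^\delta d\delta$ on $[a,b]$.

For $i=1,\dots,l$, send $t>s$ to the vector with $i$th coordinate $-(l-1)t$ and all other coordinates $t$. Let $\nu_i$ be the image of $(l-1)e^{-(l-1)t}dt$ under this map. Each marginal of $\nu_1+\dots+\nu_l$ has density $e^\delta$ for $\delta<a$, zero on $[a,b]$, and $(l-1)^2e^{-(l-1)\delta}$ for $\delta>b$. The last is at most $e^\delta$ because $\varphi''(s)\ge0$.

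Thus $\nu=\nu_0+\nu_1+\dots+\nu_l$ has admissible marginals. Its mass is $\varphi(s)+le^{-(l-1)s}=\varphi'(s)=\chi_l$. ∎

*Balancing the matrix.* Rescaling the coordinates maps turns to turns. Hence replacing $C$ by $C^w=(c_{jk}w_j/w_k)$ preserves $\kappa^*$, as well as $\kappa^{\rm con}$ and all cycle products. Along a minimizing sequence for $\kappa^{\rm con}$, the matrices $C^w$ are bounded. Let $\tilde C$ be a limit point. By continuity, $\tilde C$ has the same $\kappa^*$ and cycle products as $C$, and its entries sum to $\kappa^{\rm con}$.

Passing to the limit also shows that $w=\mathbf 1$ minimizes $\sum\tilde c_{jk}w_j/w_k$. Differentiating, each row sum of $\tilde C$ equals the corresponding column sum. Any non-negative matrix with this property is a non-negative combination of incidence matrices of simple directed cycles, including cycles of length one. To see this, follow positive entries until a label repeats, subtract the largest possible multiple of that cycle, and continue.

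Moreover, $C$ is reversible if and only if $\tilde C$ is symmetric. Symmetry clearly implies reversibility. If $\tilde C$ is not symmetric, the non-zero matrix with entries $(\tilde c_{jk}-\tilde c_{kj})_+$ also has equal row and column sums, so its positive entries contain a directed cycle. Along this cycle $\tilde c_{jk}>\tilde c_{kj}\ge0$, and the forward product exceeds the backward product.

*Proof of (i).* Here $\tilde c_{jk}=\sqrt{c_{jk}c_{kj}}$, and $\tilde C$ is a combination of cycles of length one and two. Since $\chi_1=1$ and $\chi_2=2$, Lemma 1 gives $\kappa^*\ge\sum\tilde c_{jk}=\kappa^{\rm con}$. The reverse inequality holds by definition.

*Proof of (ii).* For an order $\prec$, let $F=\sum_{j\prec k}(\tilde c_{jk}-\tilde c_{kj})$. Exchanging two adjacent labels $j,k$ changes $F$ by $\pm2(\tilde c_{jk}-\tilde c_{kj})$. Since $\tilde C$ is not symmetric, some order has $F\ne0$. Reversing it if necessary, we get $F<0$.

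For $\tilde C$ and $w=\mathbf 1$, the rate (3) equals $\kappa^{\rm con}+LF/2+O(L^2)$. This is below $\kappa^{\rm con}$ for small $L$. The strict inequality persists for $C^w$ close to $\tilde C$, which gives the required rotation for $C$.

*Proof of (iii).* Substituting $L=ls$ gives
$$\frac{\chi_l}{l}=\inf_{L>0}\frac{e^{L/l}(1-e^{-L})}{L},$$
which is non-increasing in $l$. Decompose $\tilde C$ into cycles with weights $\alpha_i$ and lengths $l_i\le q$. Lemma 1 gives
$$\kappa^*\ge\sum_i\alpha_i\chi_{l_i}\ge\frac{\chi_q}{q}\sum_i\alpha_il_i=\frac{\chi_q}q\,\kappa^{\rm con}.$$

For a single cycle, relabelling and rescaling reduce the problem to $c_{j,j+1}=1$, with indices modulo $q$. Then $\kappa^{\rm con}=q$ by the arithmetic–geometric mean inequality. Take $w_j=e^{-jL/q}$ and the order $q,q-1,\dots,1$. For $q\ge2$, the rate (3) is $qe^{L/q}(1-e^{-L})/L$. Its infimum is $\chi_q$, and it is attained when $q\ge3$. The case $q=1$ is trivial.

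For the limit of $\chi_q$ quoted in Section 4.1, take $s=1$ to get $\chi_q<e$. Treating $s\le1/e$ and $s\ge1/e$ separately gives $\chi_q\ge e(1-e^{-q/e})$. ∎

*Proof of Corollary 1.* Sufficiency follows from (i). Conversely, $\kappa^*\le\sum_{j,k\le q}c_{jk}\le\kappa^{\rm bal}$. The second inequality is strict if $c_{jk}>0$ for some pinned $k$. The first is strict if $C$ is not symmetric, by the argument for (ii) applied to $C$ with $w=\mathbf 1$. ∎

### 7.5 Proof of Proposition 1

Let $U(x)=(x+\lambda_1)(x+\lambda_2)$. The coordinates of $f$ span the polynomials of degree at most three, divided by $U^2$. The difference of two regression curves is a rational function whose numerator has degree at most three. These two facts give (A.4).

Choose the unit of $x$ so that $\lambda_1=1/\lambda$ and $\lambda_2=\lambda$ at the parameter under study. With $P(x)=\prod_{k\le4}(x-x_k)$, the function $\ell_k$ is a non-zero multiple of $P(x)/\{(x-x_k)U(x)^2\}$. The condition $\ell_j'(x_j)=0$ reads
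$$\sum_{k\ne j}\frac1{x_j-x_k}=\frac{2U'(x_j)}{U(x_j)}.$$
It holds identically for $j=2$. For $j=1,3$ it reduces to $(t+1)(t+S)=2(t^2-4)$, which holds by the definition of $t$.

Thus $U^4\rho=x^8+4Sx^7+\cdots$ vanishes at $0$ and has double zeros at $x_1,x_2,x_3$. Comparing coefficients of $x^7$,
$$U(x)^4\rho(\theta,x)=x\,(x+4S+2t+2)\prod_{j\le3}(x-x_j)^2 .$$
This proves D-optimality and, by compactness, (A.3). The smoothness conditions are clear.

Next, compare the double poles at $-\lambda_i$ in $e_k^{\mathsf T}f=\ell_k$. Since $P(-\lambda_i)=\lambda_i^2(\lambda_i+1)(S+t)$, the derivative of $\log\lambda_i$ along $e_k$ is
$$\frac{\lambda_i+1}{\alpha_i(\lambda_i+x_k)},$$
up to a non-zero factor that does not depend on $i$. Put
$$m_j=j-2,\qquad \beta=\frac{d\log r}{d\log\lambda},\qquad \gamma=\frac{(\lambda-1)(r-1)}{(\lambda+1)(r+1)},\qquad \tau=\frac{\alpha_1-\alpha_2}{\alpha_1+\alpha_2}.$$
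For $k\le3$, the two derivatives are in the ratio $(1-m_k\gamma)/\alpha_1:(1+m_k\gamma)/\alpha_2$. The closed form gives
$$2\,d\log x_j=(1-m_j\beta)\,d\log\lambda_1+(1+m_j\beta)\,d\log\lambda_2 .$$
Up to non-zero row and column factors, which do not affect reversibility, $a_{jk}$ therefore equals
$$b_{jk}=1+m_jm_k\beta\gamma+\tau(m_j\beta+m_k\gamma).$$

From $S=t-2-6/(t+1)$ we obtain
$$\beta=\sqrt{\frac{S^2-4}{t^2-4}}\;\frac{(t+1)^2}{t^2+2t+7}<1,\qquad \frac\beta\gamma=\frac{t^2+4t+3}{t^2+2t+7}>1 .$$
So $0<\gamma<\beta<1$. Multiplying out gives $b_{12}b_{23}b_{31}=E+O$ and $b_{21}b_{32}b_{13}=E-O$, where
$$E=(1-\tau^2\beta\gamma)(1-\beta\gamma)-\tau^2(\beta-\gamma)^2,\qquad O=\tau(1-\tau^2)\beta\gamma(\beta-\gamma).$$
Since $|\tau|<1$, we have $E\ge(1-\beta^2)(1-\gamma^2)>0$. Reversibility of $C$ means $(E+O)^2=(E-O)^2$, and this holds exactly when $\tau=0$. ∎

## References

Bittanti, S., Fronza, G. and Guardabassi, G. (1973). Periodic control: a frequency domain approach. *IEEE Trans. Automat. Control* 18, 33–38.

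Chaudhuri, P. and Mykland, P. A. (1993). Nonlinear experiments: optimal design and inference based on likelihood. *J. Amer. Statist. Assoc.* 88, 538–546.

Dette, H., Bornkamp, B. and Bretz, F. (2013). On the efficiency of two-stage response-adaptive designs. *Stat. Med.* 32, 1646–1660.

Eaves, B. C., Hoffman, A. J., Rothblum, U. G. and Schneider, H. (1985). Line-sum-symmetric scalings of square nonnegative matrices. *Math. Programming Stud.* 25, 124–141.

Freise, F., Gaffke, N. and Schwabe, R. (2021). The adaptive Wynn algorithm in generalized linear models with univariate response. *Ann. Statist.* 49, 702–722.

Freise, F., Gaffke, N. and Schwabe, R. (2023). A $p$-step-ahead sequential adaptive algorithm for D-optimal nonlinear regression design. arXiv:2307.02086.

Ghosh, S., Khamaru, K. and Dasgupta, T. (2024). PICS: A sequential approach to obtain optimal designs for non-linear models leveraging closed-form solutions for faster convergence. arXiv:2412.05744.

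Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Hodges, J. L. and Lehmann, E. L. (1970). Deficiency. *Ann. Math. Statist.* 41, 783–801.

Kelly, F. P. (1979). *Reversibility and Stochastic Networks.* Wiley.

Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canad. J. Math.* 12, 363–366.

Lai, T. L. and Robbins, H. (1979). Adaptive design and stochastic approximation. *Ann. Statist.* 7, 1196–1221.

Li, X. and Zhao, H. (2024). Globally-optimal greedy experiment selection for active sequential estimation. arXiv:2402.08602.

Melas, V. B. (2006). *Functional Approach to Optimal Experimental Design.* Springer.

Neopane, O., Ramdas, A. and Singh, A. (2024). Logarithmic Neyman regret for adaptive estimation of the average treatment effect. arXiv:2411.14341.

Noarov, G., Fogliato, R., Bertran, M. and Roth, A. (2025). Stronger Neyman regret guarantees for adaptive experimental design. arXiv:2502.17427.

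Pronzato, L. (2010). One-step ahead adaptive D-optimal design on a finite design space is asymptotically optimal. *Metrika* 71, 219–238.

Wang, B. and Wang, R. (2011). The complete mixability and convex minimization problems with monotone marginal densities. *J. Multivariate Anal.* 102, 1344–1360.

Zhu, L., Dasgupta, T. and Huang, Q. (2014). A D-optimal design for estimation of parameters of an exponential-linear growth curve of nanostructures. *Technometrics* 56, 432–442.
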